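# The Divergence of Adjoint Matching with Function Approximation, and a Weighting that Prevents It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper settles whether Adjoint Matching, an algorithm for fine-tuning diffusion models and training diffusion samplers, must converge when its function approximator can represent the optimal control. It need not. For a Gaussian target and two linear weights, the weights diverge almost surely under every non-summable learning-rate schedule. For sampling we find the exact threshold for this failure. Every regular target with variance below $e^{-\pi}$ in some direction is unstable for some approximator, and no target whose negative log-density has Hessian bounded strictly between $e^{-\pi}$ and $e^{\pi}$ is. We also give a time weighting of the loss under which learning converges globally for every linear approximator that contains the optimal control.

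**Index Terms:** Adjoint Matching, Diffusion Models, Stochastic Optimal Control, Function Approximation, Divergence

## I. Introduction

Reward fine-tuning of a diffusion model, and sampling from an unnormalised density, can both be posed as stochastic control problems. Adjoint Matching (AM) [1] learns the control by regressing it on a "lean adjoint", which is computed backwards along trajectories generated by the current control. It underlies Adjoint Sampling [2] and recent reinforcement learning methods [3]. Its regression target moves with the weights, and its update is not the gradient of the cost.

Whether AM converges with a function approximator has been an open question. Domingo-Enrich and Han [4] raise the need for convergence guarantees, and expressly leave finite-dimensional model classes untreated. We show that AM can diverge (Result 1), and that instability is possible for every sufficiently concentrated regular target (Result 2). We then show that our threshold for sampling is sharp (Result 3), and that reweighting the loss restores convergence (Result 4).

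Existing guarantees concern controls that can be varied freely at every state and time. In that setting the optimal control is the only critical point of AM [1], [4], and of its mean-field and time-weighted variants [5], [6]. The reciprocal loss of [2] is treated within a general theory of stop-gradient objectives in [7]. A closely related pointwise iteration converges under conditions such as a short horizon or weak state costs [8]. The undamped method of successive approximations can diverge, which is cured by moderating its steps [9]. The divergence found here persists however small the steps are. To our knowledge, ours is the first divergence example, and the first global convergence theorem, for the lean AM update with function approximation.

The key idea comes from Fairbank and Alonso [10] (see also [11]). They reduced value-gradient learning on a small quadratic problem to a linear system, and destabilised it by a linear change of weights, which leaves the representable functions unchanged. They also showed that a suitable weighting of the update removes the instability. AM learns a value-gradient too, so the same method applies. Their weighting makes the update a true gradient. Ours only makes it positive definite, as the on-policy weighting does for temporal-difference learning in [12].

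The remainder of this section defines the problem, and Section II defines the algorithms. Sections III and IV construct the divergence example, and Section V extends it to general targets. Section VI gives the convergence results, and Section VII concludes.

### A. Problem Definition and Notation

For a distribution $\mu\propto e^{-U}$ on $\mathbb R^d$, a time $t\in[0,1]$ and $Z\sim N(0,I)$, define

$$V(x,t)=-\log \mathbb E\,e^{-U(Y)+|Y|^2/2},\qquad Y=x+\sqrt{1-t}\,Z,$$

and $H=\nabla_x^2V$. We call $\mu$ *regular* if $U\in C^2$, $\int e^{\epsilon|x|^2}d\mu<\infty$ for some $\epsilon>0$, and $H$ is bounded on $\mathbb R^d\times[0,1]$. Then $V$ is smooth for $t<1$, where it solves

$$\partial_tV+\tfrac12\operatorname{tr}H=\tfrac12|\nabla V|^2, \tag{1}$$

and $\nabla V$ and $H$ are continuous up to $t=1$ by dominated convergence. Differentiating the Gaussian kernel gives

$$H(x,t)=\frac{I}{1-t}-\frac{\operatorname{Cov}(\mu_{x,t})}{(1-t)^2},\qquad 
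\mu_{x,t}(z)\propto \exp\Big(-U(z)+\frac{2z\cdot x-t|z|^2}{2(1-t)}\Big). \tag{2}$$

For $\mu=N(0,I/\kappa)$ this is $H=h_\kappa I$, where

$$\gamma_\kappa(t)=t+(1-t)\kappa,\qquad h_\kappa=\frac{\kappa-1}{\gamma_\kappa}=-\frac{\dot\gamma_\kappa}{\gamma_\kappa},\qquad \dot h_\kappa=h_\kappa^2 .$$

By the Brascamp–Lieb [13] and Cramér–Rao inequalities, a density whose negative logarithm has Hessian between $m'I\succ0$ and $M'I$ has covariance between $I/M'$ and $I/m'$. Applying this in (2), a standard step (see e.g. [14]), gives

$$0\prec mI\preceq\nabla^2U\preceq MI\quad\Longrightarrow\quad h_mI\preceq H\preceq h_MI. \tag{3}$$

Such distributions are therefore regular. By (2), so are finite Gaussian mixtures with a common covariance.

Throughout, the pre-trained distribution $\mu^0$ and the target $\mu^1$ are regular, with corresponding functions $U^i,V^i,H^i$. The control problem is to minimise $\mathbb E[\frac12\int_0^1|u|^2dt+g(X_1)]$, where $g=U^1-U^0$ and

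$$dX_t=\big(-\nabla V^0(X_t,t)+u(X_t,t)\big)dt+dB_t,\qquad X_0=0. \tag{4}$$

The zero control gives $X_1\sim\mu^0$. The optimal control is $u^*=\nabla V^0-\nabla V^1$, which gives $X_1\sim\mu^1$, and the excess cost of any other control is $\frac12\mathbb E\int|u-u^*|^2dt$ [15], [1].

The Appendix shows that the memoryless noise schedules of [1] all reduce to (4). The *sampling case* is $\mu^0=N(0,I)$, for which $H^0=0$ and the base drift vanishes.

### B. Approximate Control

Controls lie in the space $\mathcal U$ of Borel functions with finite norm $\sup|u(x,t)|/(1+|x|)$. For these, (4) has a unique weak solution, whose law is equivalent to Wiener measure [16, Secs. 3.5, 5.3]. By Gronwall's inequality, each moment of $\sup_t|X_t|$ is bounded on bounded subsets of $\mathcal U$.

An *approximator* is a $C^1$ map $\theta\mapsto u_\theta$ from $\mathbb R^n$ to $\mathcal U$, with *features* $\phi_i=\partial u_\theta/\partial\theta_i$. It is *linear* if the features do not depend on $\theta$. It is *realisable* if $u_{\theta^*}=u^*$ at some $\theta^*$ where the features are linearly independent modulo null sets.

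### C. Trajectory Shorthand Notation

A subscript $t$ means evaluation at $(X_t,t)$, and is dropped inside integrals. Unmarked time integrals run over $[0,1]$. The symbols $\mathbb E^\theta$ and $\mathbb E^*$ denote expectation under $u_\theta$ and $u^*$. We write $v=u_\theta-u^*$ and $C=H^1-H^0$.

Differentiating (1) once and applying Itô's formula gives $d\nabla V^i_t=H^i_t(dX_t+\nabla V^i_tdt)$. Hence, under any control,

$$du^*_t=H^0_tu^*_t\,dt-C_t(v_t\,dt+dB_t). \tag{5}$$

Differentiating twice gives, under $u^*$,

$$dH^1_t=(H^1_t)^2dt+dN_t, \tag{6}$$

where $N$ is a bounded local martingale, and so a martingale.

## II. Learning Algorithms and Definitions

### A. Adjoint Matching

The lean adjoint solves $\dot a_t=H^0_ta_t$, with $a_1=\nabla g(X_1)$. The weight update is

$$\Delta\theta=-\alpha\hat G,\qquad \hat G_i=\int\Omega\,\phi_i\cdot(u_\theta+a)\,dt, \tag{7}$$

evaluated on a fresh trajectory of (4) under $u_\theta$. Here $\alpha>0$ is the learning rate, and $\Omega$ is a positive continuous function on $[0,1]$. AM is the case $\Omega=1$. We write AMΩ for the weighted algorithm, and $G(\theta)=\mathbb E^\theta\hat G$.

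### B. Reciprocal Adjoint Matching

Reciprocal Adjoint Matching (RAM) [2] is defined for the sampling case, where $a_t=\nabla g(X_1)$. It uses (7) with $X_t$ replaced by the bridge sample $tX_1+\sqrt{t(1-t)}\,Z$. We take $\Omega=1$ for it.

### C. The Weight Update Along a Trajectory

For $\phi\in\mathcal U$, let $y$ solve

$$\dot y_t=-H^0_ty_t+\Omega_t\phi_t,\qquad y_0=0. \tag{8}$$

Ordinary calculus gives $d(y\cdot a)=\Omega\phi\cdot a\,dt$. Since $y$ is adapted, (5) gives

$$d(y\cdot u^*)=\Omega\phi\cdot u^*dt-(Cy)\cdot(v\,dt+dB).$$

We add these and integrate. The boundary terms vanish, because $y_0=0$ and $u^*_1+a_1=0$. Adding $\int\Omega\phi\cdot v\,dt$ leaves

$$\int\Omega\,\phi\cdot(u_\theta+a)\,dt=\mathcal B(\phi,v)+\int (Cy)\cdot dB,\qquad 
\mathcal B(\phi,v):=\int(\Omega\phi+Cy)\cdot v\,dt. \tag{9}$$

Thus $G_i(\theta)=\mathbb E^\theta\mathcal B(\phi_i,v)$ exactly, at every $\theta$.

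The bilinear form $\mathcal B$ depends only on the path $X$, and its norm on $\mathcal U$ is at most a constant times $(1+\sup|X|)^2$. By Girsanov's theorem and Pinsker's inequality, the law of $X$ is continuous in $\theta$ in total variation. With the moment bounds, this makes $\mathbb E^\theta\mathcal B$ continuous in $\theta$ as a bilinear form. So $G$ is continuous. For a realisable approximator $v$ vanishes at $\theta^*$, and $G$ is differentiable there with Jacobian

$$J_{ij}=\mathbb E^*\mathcal B(\phi_i,\phi_j).$$

### D. Stability

We call $\theta^*$ *stable* if every eigenvalue of $J$ has positive real part, and *unstable* if one has negative real part. This is linear stability of the small-step dynamics $\dot\theta=-G(\theta)$. Define

$$Q(\phi)=\mathbb E^*\mathcal B(\phi,\phi),\qquad\text{so that}\qquad z^TJz=Q\Big(\sum_i z_i\phi_i\Big).$$

If $Q$ is positive definite on the span of the features, then $J+J^T\succ0$ and $\theta^*$ is stable.

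Suppose instead that $z^TJz<0$ for some $z$. As in [10], substituting $\theta=Fp$ and training $p$ replaces $J$ by $F^TJF$. Take $F$ invertible, with first column $z$ and its other columns small. Then $F^TJF$ has negative trace, so the optimum is unstable.

We call $\phi$ a *destabilising feature* if $Q(\phi)<0$. The one-weight approximator $u^*+\theta\phi$ is then unstable. So is every realisable approximator whose features span $\phi$, after an invertible linear change of its weights.

## III. Problem Definition for Divergence

Take the sampling case with $d=1$ and $\mu^1=N(0,1/100)$. Then $g(x)=99x^2/2$ up to a constant, and $u^*=-hx$, where $h=99/\gamma$ and $\gamma=100-99t$.

### A. Control Definition

Let $I_1=[0,10/11)$ and $I_2=[10/11,1]$, and define

$$u_\theta(x,t)=-h(t)x+\theta_1\mathbf 1_{I_1}(t)+\theta_2\mathbf 1_{I_2}(t).$$

This approximator is linear and realisable, with $\theta^*=0$. Its excess cost is the strictly convex quadratic $(10\theta_1^2+\theta_2^2)/22$.

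### B. Unrolling a Trajectory

On each interval $\gamma$ falls by a factor of ten, so

$$\int_{I_i}\frac{dt}{\gamma}=\ell:=\frac{\log 10}{99}.$$

Equation (4) reads $d(X/\gamma)=(v\,dt+dB)/\gamma$. Therefore the generated sample has mean

$$\mathbb E^\theta X_1=\ell(\theta_1+\theta_2). \tag{10}$$

### C. Evaluation of the Weight Update

Equation (8) gives $y_1(t)=\min(t,10/11)$ and $y_2(t)=(t-10/11)_+$ for the two features. By (9),

$$\hat G=J\theta+\xi,\qquad J_{ij}=\int_{I_j}(\phi_i+hy_i)\,dt,\qquad \xi_i=\int hy_i\,dB.$$

The noise $\xi$ is a centred, non-degenerate Gaussian vector whose law does not depend on $\theta$. The integrands for $J_{11},J_{12},J_{21},J_{22}$ are $100/\gamma$, $90/\gamma$, $0$ and $10/\gamma$. Hence

$$J=10\ell\begin{pmatrix}10&9\\0&1\end{pmatrix}.$$

## IV. Divergence Examples for AM and RAM

### A. Divergence of AM

The matrix $J$ is stable, but its symmetric part is indefinite. Put $\theta=Fp$ with

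$$F=\begin{pmatrix}1&1\\-4&-5\end{pmatrix}.$$

The AM update for $p$ is

$$\Delta p=\alpha(Ap-F^T\xi),\qquad A=-F^TJF=10\ell\begin{pmatrix}10&15\\6&10\end{pmatrix}.$$

The eigenvalues of $A$ are $\lambda_\pm=10\ell(10\pm\sqrt{90})$, both positive, with eigenvectors $(\sqrt{15},\pm\sqrt6)^T$.

Let the learning rates $\alpha_k>0$ be deterministic, with $\sum\alpha_k=\infty$. Each eigen-coordinate obeys

$$z_{k+1}=(1+\alpha_k\lambda)z_k+\alpha_k\eta_k,$$

where the $\eta_k$ are i.i.d. non-degenerate Gaussians. With $\Pi_k=\prod_{j<k}(1+\alpha_j\lambda)$, this gives

$$\frac{z_k}{\Pi_k}=z_0+\sum_{j<k}\frac{\alpha_j\eta_j}{\Pi_{j+1}}. \tag{11}$$

The coefficients are summable, since $\lambda\alpha_j/\Pi_{j+1}=1/\Pi_j-1/\Pi_{j+1}$. So (11) converges almost surely to a non-degenerate Gaussian, which is almost surely non-zero.

Both products $\Pi^\pm_k$ tend to infinity. So does $\Pi^+_k/\Pi^-_k$, because $\sum\alpha_j/(1+\alpha_j\lambda_-)=\infty$. By (10), the generated mean is $-\ell(3p_1+4p_2)$, which does not vanish on the leading eigenvector. This proves:

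**Result 1.** *For this problem, from every initial $p$ and for every such learning-rate sequence, AM sends both $|p|$ and the absolute mean of the generated distribution to infinity almost surely.*

Averaging over a mini-batch of fixed size only rescales $\eta_k$, so it does not help.

### B. Divergence of RAM

The bridge sample has mean $t\,\mathbb E^\theta X_1$, and $99-th=100-100/\gamma$. So the mean RAM gradient is $J^R\theta$, where

$$(J^R\theta)_i=|I_i|\theta_i+100\ell\,(|I_i|-\ell)(\theta_1+\theta_2).$$

For $z=(1,-k)^T$,

$$z^TJ^Rz=\frac{10+k^2}{11}-100\ell(k-1)\Big(\frac{10-k}{11}+(k-1)\ell\Big).$$

Since $100\ell>2$, this is negative for $k=4$ and $k=5$, so $F^TJ^RF$ has negative trace. Its determinant is positive, because $\ell<1/11$. Both eigenvalues therefore have negative real part, and the mean RAM update diverges from every $p\ne0$ with the same $F$.

## V. Divergence Results for General Targets

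We next find destabilising features without assuming that the target is Gaussian. In this section $\Omega=1$.

Let $\mu^1$ have variance $1/\kappa$ along a unit vector $\mathbf e$, and put $\bar h(t)=\mathbb E^*[\mathbf e^TH^1_t\mathbf e]$. By (2), $\bar h(0)=h_\kappa(0)$. By (6), $\bar h$ is $C^1$, with

$$\dot{\bar h}=\mathbb E^*|H^1_t\mathbf e|^2\ge\bar h^2 .$$

For $\kappa>1$, comparison with $\dot h_\kappa=h_\kappa^2$ gives

$$\bar h\ge h_\kappa>0,\qquad \dot{\bar h}\ge h_\kappa^2,\qquad \int\bar h\,dt\ge\log\kappa. \tag{12}$$

### A. The Sampling Case

Let the scalar function $y$ solve $\ddot y=-\frac12\dot{\bar h}y$, with $y(0)=0$ and $\dot y(0)=1$. Set $q=2\dot y+\bar hy$ and $r=\bar hy$. Then $\dot q=\bar h\dot y$, and so $\frac{d}{dt}(yq)=2(\dot y^2+\bar hy\dot y)$. For the state-independent feature $\phi=\dot y\,\mathbf 1_{[0,T]}\,\mathbf e$, we get

$$Q(\phi)=\int_0^T(\dot y^2+\bar hy\dot y)\,dt=\tfrac12\,y(T)q(T).$$

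It therefore suffices to find a time at which $yq<0$.

We use a Prüfer angle. Provided $\bar h$ has no zero, $(q,r)$ never vanishes, since $y$ and $\dot y$ have no common zero. Write $(q,r)=\rho(\cos\psi,\sin\psi)$ with $\psi(0)=0$. Using $\dot y=(q-r)/2$,

$$\rho^2\dot\psi=q\dot r-r\dot q=\dot{\bar h}\,yq+\tfrac12\bar h(q-r)^2=\tfrac12\bar h\rho^2+(\dot{\bar h}-\bar h^2)\,yq. \tag{13}$$

Let $\kappa>e^\pi$, and suppose that $yq\ge0$ throughout $[0,1]$. Then (12) and (13) give $\psi(1)\ge\frac12\log\kappa>\pi/2$. So $\psi$ enters $(\pi/2,\pi)$, where $q<0<y$. This is a contradiction.

Now let $\mu^1=N(0,I/\kappa)$ with $\kappa<e^{-\pi}$. Here $\bar h=h_\kappa<0$ and the last term of (13) is zero, so $\psi(1)=\frac12\log\kappa<-\pi/2$. Thus $\psi$ enters $(-\pi,-\pi/2)$, where again $q<0<y$.

For $\mu^1=N(0,I/\kappa)$ in either range, the approximator $u^*+\theta\phi$ has $\hat G=Q(\phi)\theta+\xi$ by (9), with $\xi$ non-degenerate Gaussian. Equation (11) then gives almost sure divergence.

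### B. General Pre-trained Models

Let $\|H^0\|\le K$ and $\kappa>1$. For a scalar $y\in C_c^\infty(0,1)$, take the feature $\phi=\dot y\,\mathbf e+yH^0\mathbf e$. The solution of (8) is then $y\,\mathbf e$, so

$$Q(\phi)=\mathbb E^*\!\int(\dot y\,\mathbf e+yH^1\mathbf e)\cdot(\dot y\,\mathbf e+yH^0\mathbf e)\,dt
\le\int\Big(\dot y^2-\tfrac12\dot{\bar h}y^2+K|y\dot y|+K\dot{\bar h}^{1/2}y^2\Big)dt,$$

where we integrated $\bar hy\dot y$ by parts. Applying $bb'\le0.1b^2+2.5b'^2$ to the last two terms, and then (12), gives

$$Q(\phi)\le\int\big(1.1\,\dot y^2+(5K^2-0.4\,h_\kappa^2)y^2\big)dt. \tag{14}$$

The constant $1/4$ in Hardy's inequality, $\int f'^2\ge\frac14\int f^2/s^2$ for $f\in C_c^\infty(0,1)$, is optimal [17]. Since $0.4/1.1>1/4$, we can fix such an $f$ and a small $c_0\in(0,1)$ with

$$\int_0^1\Big(1.1f'^2+\Big(5c_0^2-\frac{0.4}{(s+c_0)^2}\Big)f^2\Big)ds<0. \tag{15}$$

Take $\epsilon=c_0/(1+K)$ and $y(t)=f((1-t)/\epsilon)$. If $1/\kappa\le c_0\epsilon/2$, then

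$$h_\kappa=\frac{1}{1-t+1/(\kappa-1)}\ge\frac{1}{1-t+c_0\epsilon}.$$

Substituting $s=(1-t)/\epsilon$ in (14) bounds $\epsilon Q(\phi)$ by the integral in (15). We have shown:

**Result 2.** *AM has a destabilising feature in each of the following cases.*

1. *In the sampling case, $\mu^1$ is any regular target with variance below $e^{-\pi}$ in some direction.*
2. *In the sampling case, $\mu^1=N(0,I/\kappa)$ with $|\log\kappa|>\pi$. Here a one-weight linear realisable approximator diverges almost surely, for all the learning rates of Result 1.*
3. *$\mu^0$ is any regular distribution with $\|H^0\|\le K$, and $\mu^1$ is any regular target with variance at most $c_1/(1+K)$ in some direction. Here $c_1=c_0^2/2$ is a universal constant.*

## VI. Convergence Results

### A. Stability of AM Inside the Threshold

Take the sampling case, with $\Omega=1$ and

$$mI\preceq\nabla^2U^1\preceq MI,\qquad e^{-\pi}<m<M<e^\pi. \tag{16}$$

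We must prove that $Q$ is positive for all features, including those which depend on the state. We complete the square with a Riccati equation, as is classical in linear-quadratic control [18]. The additional step is to interpolate between the solutions for the two extreme Gaussians.

For $\kappa\in\{m,M\}$, consider

$$\dot s_\kappa=\frac1c\Big(s_\kappa+\frac{h_\kappa}2\Big)^2,\qquad s_\kappa(1)=0. \tag{17}$$

When $c=1$, differentiation verifies the solution $s_\kappa=-\frac12h_\kappa\tan(\frac12\log\gamma_\kappa)$. It is finite on $[0,1]$ because $|\log\kappa|<\pi$. By continuous dependence on $c$, both solutions also exist on $[0,1]$ for some $c\in(0,1)$, which we now fix.

Since $h_M-h_m=(M-m)/(\gamma_m\gamma_M)>0$, there are $C^1$ functions $b_0,b_1$ with $b_0+b_1h_\kappa=s_\kappa$ for both values of $\kappa$. They vanish at $t=1$. Define the quadratic polynomial

$$R_t(h)=\dot b_0+\dot b_1h+b_1h^2-\frac1c\Big(b_0+b_1h+\frac h2\Big)^2 .$$

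By (17) and $\dot h_\kappa=h_\kappa^2$, it vanishes at $h_m(t)$ and $h_M(t)$. Its leading coefficient is at most

$$b_1-(b_1+\tfrac12)^2=-b_1^2-\tfrac14<0.$$

Hence $R_t\ge0$ between these roots, and (3) gives $R_t(H^1_t)\succeq0$.

Let $S=b_0I+b_1H^1$ and $y_t=\int_0^t\phi\,dt'$. The quantity $y^TSy$ is zero at both ends of the trajectory. We apply Itô's formula with (6). The martingale term has mean zero, as $N$ is bounded and $\sup|y|$ has all moments. Therefore

$$0=\mathbb E^*\!\int\Big(2\phi^TSy+y^T\big(\dot b_0I+\dot b_1H^1+b_1(H^1)^2\big)y\Big)dt.$$

Adding this to $Q(\phi)=\mathbb E^*\int(|\phi|^2+\phi^TH^1y)\,dt$ gives

$$Q(\phi)=\mathbb E^*\!\int\Big((1-c)|\phi|^2+c\,\Big|\phi+\frac1c\Big(S+\frac{H^1}2\Big)y\Big|^2+y^TR_t(H^1)\,y\Big)dt .$$

All three terms are non-negative, so we obtain:

**Result 3.** *Under (16), in every dimension, $Q(\phi)\ge(1-c)\,\mathbb E^*\int|\phi|^2dt$, with $c<1$ depending only on $m$ and $M$. AM is therefore stable for every realisable approximator, linear or not. By Result 2, neither $e^{-\pi}$ nor $e^\pi$ can be improved.*

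### B. Convergence of AMΩ

We return to general regular $\mu^0$ and $\mu^1$. We choose scalar bounds $h_-I\preceq H^0,H^1\preceq h_+I$ and a weighting in either of two ways.

* If $\|H^0\|,\|H^1\|\le K$ with $K>0$, take $h_\pm=\pm K$ and $\Omega_t=e^{8Kt}$. This choice is always available.
* If $mI\preceq\nabla^2U^0,\nabla^2U^1\preceq MI$ with $0<m<M$, take $h_-=h_m$, $h_+=h_M$ and

$$\Omega_t=\Big(\frac{t+(1-t)m}{t+(1-t)M}\Big)^4. \tag{18}$$

In both cases $D=h_+-h_-$ is positive and satisfies

$$\dot D=D(h_++h_-),\qquad \dot\Omega=4D\Omega,\qquad \|C\|\le D.$$

For $y$ given by (8), it follows that along every path

$$\frac{d}{dt}\frac{D|y|^2}{\Omega}=\frac{(\dot D-4D^2)|y|^2-2D\,y^TH^0y}{\Omega}+2D\,y\cdot\phi\le-\frac{3D^2|y|^2}{\Omega}+2D\,y\cdot\phi .$$

The left side has a non-negative integral, since $y_0=0$. The Cauchy–Schwarz inequality then gives

$$\int \frac{D^2|y|^2}{\Omega}\,dt\le\frac49\int\Omega|\phi|^2dt.$$

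Define $\langle\phi,v\rangle_\theta=\mathbb E^\theta\int\Omega\,\phi\cdot v\,dt$, with norm $\|\cdot\|_\theta$. By (9) and Cauchy–Schwarz again,

$$\big|\mathbb E^\theta\mathcal B(\phi,v)-\langle\phi,v\rangle_\theta\big|\le\tfrac23\|\phi\|_\theta\|v\|_\theta \tag{19}$$

for every $\theta$ and all $\phi,v\in\mathcal U$. In particular $Q(\phi)\ge\frac13\|\phi\|_{\theta^*}^2$, so every realisable approximator is stable.

For a linear realisable approximator, $v=\sum_i(\theta_i-\theta_i^*)\phi_i$. So (19) gives the global inequality

$$(\theta-\theta^*)\cdot G(\theta)\ge\tfrac13\|v\|_\theta^2 . \tag{20}$$

The Gram matrix $\langle\phi_i,\phi_j\rangle_\theta$ is continuous in $\theta$, by the argument of Section II-C. It is positive definite, because the path law is equivalent to Wiener measure. Hence on each bounded set $\|v\|_\theta^2\ge\delta|\theta-\theta^*|^2$ for some $\delta>0$. By (20), a solution of $\dot\theta=-G(\theta)$ never leaves its initial ball about $\theta^*$, and so it converges exponentially.

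Next let the features be bounded. By (9), $\mathbb E^\theta|\hat G|^2\le L(1+|\theta-\theta^*|^2)$ for a constant $L$. For the iterates of (7), $E_k=|\theta_k-\theta^*|^2$ therefore satisfies

$$\mathbb E[E_{k+1}\mid\theta_0,\dots,\theta_k]\le(1+L\alpha_k^2)E_k+L\alpha_k^2-\tfrac23\alpha_k\|u_{\theta_k}-u^*\|_{\theta_k}^2 .$$

When $\sum\alpha_k^2<\infty$, the Robbins–Siegmund theorem [19] says that a non-negative sequence obeying this inequality converges almost surely, and that the subtracted terms are almost surely summable. The iterates are thus bounded, and so $\sum\alpha_kE_k<\infty$. If $\sum\alpha_k=\infty$, the limit of $E_k$ is zero.

Finally, let a linear approximator, not necessarily realisable, have $G(\theta)=0$. We use the projection argument of [12]. Let $\bar v$ be the $\langle\cdot,\cdot\rangle_\theta$-orthogonal projection of $v$ onto the span of the features. Then $\mathbb E^\theta\mathcal B(\bar v,v)=0$, so (19) gives $\|\bar v\|_\theta\le\frac23\|v\|_\theta$. Hence $\|v-\bar v\|_\theta^2\ge\frac59\|v\|_\theta^2$. In summary:

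**Result 4.** *With either weighting above, the following hold in every dimension.*

1. *AMΩ is stable for every realisable approximator.*
2. *For every linear realisable approximator, every solution of $\dot\theta=-G(\theta)$ converges exponentially to $\theta^*$.*
3. *If that approximator's features are bounded, and the deterministic learning rates satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then the iterates (7) converge to $\theta^*$ almost surely from every starting point.*
4. *For every linear approximator, every zero $\theta$ of $G$ satisfies*

$$\|u_\theta-u^*\|_\theta^2\le\tfrac95\min_{\theta'}\|u_{\theta'}-u^*\|_\theta^2 .$$

### C. The Weighting Must Depend on the Target

Take the sampling case with $\mu^1=N(0,1/\kappa)$, $\kappa>3$, and any $\Omega$. Use as features the indicators of $I_1=[0,\frac12]$ and $I_2=[1-\frac1{\kappa-1},1]$, and let $W_i=\int_{I_i}\Omega\,dt$. We have $\int_{I_1}h_\kappa\,dt\le\log2=\int_{I_2}h_\kappa\,dt$, so (9) gives

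$$0<J_{ii}\le(1+\log2)W_i,\qquad J_{12}=W_1\log2,\qquad J_{21}=0.$$

If there is no destabilising feature, then $J_{12}^2\le4J_{11}J_{22}$. This forces $W_2\ge W_1/24$, and hence

$$\max\Omega/\min\Omega\ge(\kappa-1)/48.$$

So no single positive continuous weighting on $[0,1]$ serves all Gaussian targets. For these targets, (18) with $m=1$ and $M=\kappa$ has ratio $\kappa^4$. A ratio polynomial in $\kappa$ is therefore both necessary and sufficient.

## VII. Conclusions

Having the optimal control as its only critical point does not make AM convergent. With function approximation it can diverge even when the approximator is linear and realisable and the true cost is strictly convex in the weights. In the sampling case, instability becomes possible once the target's standard deviation in one direction falls below $e^{-\pi/2}\approx0.21$ times that of the base distribution, and this constant is exact. Weighting later times more heavily removes the instability. It leaves the optimal control unchanged and needs no further derivatives.

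These results have limits. They are stated for continuous trajectory time. The instability for non-Gaussian targets and the stability for non-linear approximators are local statements. Our destabilising weights are constructed, and we do not claim that any particular network meets them in practice. The weighting requires bounds on the Hessians, and the best exponent in its ratio, between 1 and 4, remains open.

## Appendix

Here we reduce the memoryless schedules of [1] to (4). Let $P_s$ be the density of $\nu_sY+\beta_sZ$, where $Y\sim\mu^0$, $\nu_0=\beta_1=0$, $\nu_1=\beta_0=1$, and $\nu/\beta$ has positive derivative on $(0,1)$. The controlled process of [1] is

$$dX=\Big(\frac{\dot\nu}{\nu}X+\sigma^2\nabla\log P_s(X)+\sigma u\Big)ds+\sigma\,dB,\qquad \sigma^2=2\beta^2\Big(\frac{\dot\nu}\nu-\frac{\dot\beta}\beta\Big),$$

and its loss is $\frac12\int|u+\sigma a|^2ds$. Put

$$t=\frac{\nu^2}{\nu^2+\beta^2},\qquad X'=\frac t\nu X,\qquad u'=\frac u{\sqrt{\dot t}},\qquad a'=\frac\nu t\,a .$$

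Then $X'_0=0$ and $(t\sigma/\nu)^2=\dot t$. In the time $t$, the process $X'$ has unit noise and drift $x/t+\nabla\log P'_t+u'$, where $P'_t$ is the density of $tY+\sqrt{t(1-t)}\,Z$. Since $P'_t\propto\exp(-V^0-|x|^2/2t)$, this drift equals $-\nabla V^0+u'$.

The chain rule shows that $a'$ is the lean adjoint of the new process, and $|u+\sigma a|^2ds=|u'+a'|^2dt$. The two formulations therefore have identical weight updates.
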